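# The Discretization Limit of Multi-Marginal Flow Matching by Expanding a Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-marginal flow matching learns a velocity field from snapshots of an evolving distribution. The main theorem of Saragih, Cao and Balaji (2025) states that, with optimally coupled snapshots, its regression target converges to the underlying gradient velocity as the time grid is refined. Their argument relies on the differentiability and stability of optimal transport maps. In this work, we give a proof that uses neither. When the squared error against a gradient field is expanded, every term except the kinetic energy depends only on the marginals, and optimal coupling can only lower that energy. The same computation gives the limit of the JKOnet\* objective. It also determines exactly when the theorem holds for curves of finite energy, a question left open by the absence of regularity conditions in the original statement.

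## 1 Introduction

Flow matching (Lipman et al., 2023) fits a vector field to the velocities of simple interpolating paths. Its multi-marginal version, MMFM (Rohbeck et al., 2025), passes these paths through observed distributions $p^*_{t_0},\dots,p^*_{t_K}$. Saragih et al. (2025) apply it to neural network weights, with snapshots taken during gradient descent.

This application calls for a consistency result: dense snapshots should recover the dynamics that produced them. Theorem 2 of Saragih et al. asserts that if $\partial_tp_t^*=-\nabla\cdot(p_t^*\nabla s_t^*)$ and consecutive snapshots are optimally coupled, then the MMFM path $p_t$ and velocity $u_t$ satisfy

$$
\int_0^1\mathbb E_{p_t}|u_t-\nabla s_t^*|^2\,dt\longrightarrow0 \tag{1}
$$

as the mesh tends to zero. It draws the corresponding conclusion for JKOnet\* (Terpin et al., 2024).

Our contributions are: **(1)** a proof of both conclusions from an energy inequality, the chain rule and the triangle inequality; **(2)** a necessary and sufficient condition for (1) that comes from the same lines; and **(3)** examples showing that (1) can fail when $s^*$ is completely unrestricted. The condition holds automatically for the two classes of fields in the original paper's Theorem 1 and Proposition 1: gradients of $C^1$ losses along compactly confined trajectories, and uniformly Lipschitz fields. As in that paper, the result concerns population objectives and does not address sampling error.

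## 2 Background & Related Work

**Wasserstein curves.** All marginals are probability measures on $\mathbb R^d$ with finite second moment. We use two textbook facts about the distance $W_2$.

- **(F1)** If a $W_2$-continuous curve solves $\partial_tp_t^*+\nabla\cdot(p_t^*v_t)=0$ in distributions, with $v$ Borel and $\int_0^1\mathbb E_{p_t^*}|v_t|^2dt<\infty$, then for $a<b$,
$$W_2^2(p_a^*,p_b^*)\le(b-a)\int_a^b\mathbb E_{p_t^*}|v_t|^2\,dt.$$
This is the Benamou–Brenier inequality (Ambrosio et al., 2008, Theorem 8.3.1).
- **(F2)** If $W_2(\nu_n,\nu)\to0$, then $\mathbb E_{\nu_n}f\to\mathbb E_\nu f$ for every continuous $f$ of at most quadratic growth (Villani, 2009, Definition 6.8 and Theorem 6.9).

Neither fact identifies a velocity. For instance, (F1) also holds for a rotating standard Gaussian, whose motion is invisible in its snapshots.

**Limits of transport maps.** Ambrosio et al. (2008, Proposition 8.4.6) prove that rescaled optimal displacements converge to the tangent velocity at almost every fixed time. They extract a limit of rescaled plans and identify it through test functions and minimality of the energy. Saragih et al. start from that proposition. They then use Brenier's theorem, a second time grid, stability of optimal maps (Villani, 2009, Corollary 5.23) and a subsequence argument. We retain the energy bound and the test functions of Ambrosio et al., but take no limit of maps or plans.

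**Terms fixed by the marginals.** The expansion we use is the one behind Action Matching (Neklyudov et al., 2023, Theorem 2.2). Liu (2022) also exploits the fact that the pairing of a velocity with a gradient is determined by the marginals. Our step is to write this expansion for both the true curve and its interpolant and subtract, in the manner of the classical Hilbert space proof that weak convergence and a matching norm bound imply strong convergence.

Among recent arguments, the closest is that of Li et al. (2026, Theorem 5.1). They cancel marginal terms to compare an optimal map with a flow, and obtain a higher-order expansion for $C^2$ velocities on the torus through a strongly convex potential and its conjugate. Yi et al. (2026) obtain an Action Matching estimator as the small-displacement limit of a semi-dual transport estimator. Chewi et al. (2021) give rates for piecewise geodesic interpolation of Gaussian curves.

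## 3 Modeling the Discretization Limit

This section fixes the setting and states the results. Their proofs are in App. A.

**The continuity equation.** A *test function* is an element $\phi\in C_c^\infty((0,1)\times\mathbb R^d)$. The equation $\partial_tp_t^*+\nabla\cdot(p_t^*v_t)=0$ means that

$$
\int_0^1\mathbb E_{p_t^*}[\partial_t\phi+\nabla\phi\cdot v]\,dt=0\quad\text{for every test function }\phi. \tag{2}
$$

The motivating example is gradient flow on network weights.

> **Proposition 1** (Theorem 1 of Saragih et al.). Let $\mathcal L$ be $C^1$, and let $\theta_t$ be a random solution of $\dot\theta_t=-\nabla\mathcal L(\theta_t)$ that stays in a fixed compact set $\Omega$. Then $p_t^*=\mathrm{Law}(\theta_t)$ solves the continuity equation with $v=-\nabla\mathcal L$.

### 3.1 The action gap

For a Borel vector field $w$, write

$$\|w\|_*^2=\int_0^1\mathbb E_{p_t^*}|w_t|^2\,dt .$$

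The action gap of a potential $s$ is $\frac12\|\nabla s-v\|_*^2$. We say that $v$ has *finite energy* if $\|v\|_*<\infty$.

We call $v=\nabla s^*$ a *gradient velocity* if, for almost every $t$, $v_t$ is an $L^2(p_t^*)$-limit of gradients of functions in $C_c^\infty(\mathbb R^d)$. This is the usual notion, and the one required by the proposition of Ambrosio et al. on which the original proof rests. The following routine lemma shows that it includes classical gradients.

> **Lemma 1.** Let $\|v\|_*<\infty$.
>
> (i) If $v_t=\nabla s_t^*$ with $s_t^*\in C^1(\mathbb R^d)$ for almost every $t$, then $v$ is a gradient velocity.
>
> (ii) If $v$ is a gradient velocity, then $\inf_\phi\|v-\nabla\phi\|_*=0$, where $\phi$ ranges over test functions.

### 3.2 Regression on snapshots

**Multi-marginal flow matching.** Take $0=t_0<\dots<t_K=1$, with $h_k=t_{k+1}-t_k$ and $h=\max_kh_k$. Let $(x_0,\dots,x_K)$ be a random vector in which each pair $(x_k,x_{k+1})$ is a $W_2$-optimal coupling of $p^*_{t_k}$ and $p^*_{t_{k+1}}$. This includes the case $x_{k+1}=T_k^{k+1}(x_k)$ of optimal maps. With $\sigma\ge0$ and an independent $\xi\sim\mathcal N(0,I)$, set

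$$
X_t=x_k+\frac{t-t_k}{h_k}(x_{k+1}-x_k)+\sigma\xi,\qquad t\in[t_k,t_{k+1}].
$$

The conditional regression target is $\dot X_t=(x_{k+1}-x_k)/h_k$. The marginal path and velocity are

$$p_t=\mathrm{Law}(X_t),\qquad u_t(x)=\mathbb E[\dot X_t\mid X_t=x].$$

The original proof uses $p_{t_k}=p_{t_k}^*$, which is the case $\sigma=0$. We allow any $\sigma\to0$.

For a process $Y$ and a field $w$, write $w(X)$ for the process $w_t(X_t)$, and put

$$
\|Y\|^2=\int_0^1\mathbb E|Y_t|^2dt,\qquad \|w\|_h^2=\|w(X)\|^2=\int_0^1\mathbb E_{p_t}|w_t|^2dt .
$$

The quantity in (1) is $\|u-v\|_h^2$.

**JKOnet\*.** This method evaluates a potential at the right endpoint of each step. Its time-averaged objective is

$$
J(V)=\sum_kh_k\,\mathbb E\Big|\nabla V_{t_{k+1}}(x_{k+1})+\frac{x_{k+1}-x_k}{h_k}\Big|^2 .
$$

**Regular fields.** Equation (2) sees $v_t$ only $p_t^*$-almost everywhere, whereas (1) integrates it against $p_t$. Some condition must therefore connect the two (see App. B). Call $v$ *regular* if, for almost every $t$, $v_t$ is continuous and $|v_t(x)|\le c(t)(1+|x|)$, where $c\in L^2(0,1)$.

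The uniformly Lipschitz fields in Proposition 1 of Saragih et al. are regular. Their compact gradient flow setting, with $\sigma=0$, is also covered. There $p_t$ and $p_t^*$ live on the convex hull of $\Omega$, so we may multiply $\mathcal L$ by a smooth cutoff equal to one near that hull without changing any quantity above.

> **Theorem 1** (Theorem 2 of Saragih et al., with its exact range of validity). Let $t\mapsto p_t^*$ be an absolutely continuous curve solving (2), with a gradient velocity $v=\nabla s^*$ of finite energy. Along any sequence of grids and noise levels with $h\to0$ and $\sigma\to0$, the following hold.
>
> **(a)** If $v$ is regular, then $\|u-v\|_h\to0$ and $\|\dot X-v(X)\|\to0$.
>
> **(b)** Without regularity, each of these two limits is equivalent to
> $$\limsup\|v-\nabla\phi\|_h\le\|v-\nabla\phi\|_*\quad\text{for every test function }\phi. \tag{3}$$
>
> **(c)** If $\nabla V$ is continuous in $(t,x)$ and $|\nabla V_t(x)|\le C(1+|x|)$, then $J(V)\to\|\nabla V+\nabla s^*\|_*^2$.

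Part (a) is (1), together with its version for difference quotients. Condition (3) involves the interpolant only through its marginals. Part (c) says that the JKOnet\* objective converges to twice the action gap of $-V$, which vanishes exactly when $-\nabla V=\nabla s^*$ almost everywhere along the curve.

## 4 Method

The argument is shortest in the setting of Proposition 1 with $\sigma=0$, where it needs no cited result. The pair $(\theta_{t_k},\theta_{t_{k+1}})$ competes with the optimal coupling, so Cauchy–Schwarz gives

$$\|\dot X\|^2\le\sum_k\frac{\mathbb E|\theta_{t_{k+1}}-\theta_{t_k}|^2}{h_k}\le\|\dot\theta\|^2=\|\nabla\mathcal L\|_*^2.$$

The paths $X$ and $\theta$ have the same laws at times $0$ and $1$, so they lower the expected loss by the same amount:

$$
\int_0^1\mathbb E[\nabla\mathcal L(X_t)\cdot\dot X_t]\,dt=\mathbb E\mathcal L(\theta_1)-\mathbb E\mathcal L(\theta_0)=-\|\nabla\mathcal L\|_*^2 .
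$$

Applying Jensen's inequality and expanding the square, we find

$$
\|u+\nabla\mathcal L\|_h^2\le\|\dot X+\nabla\mathcal L(X)\|^2\le\|\nabla\mathcal L\|_h^2-\|\nabla\mathcal L\|_*^2 .
$$

The right side tends to zero, because $W_2(p_t,p_t^*)\le2h\max_\Omega|\nabla\mathcal L|$ and $|\nabla\mathcal L|^2$ is uniformly continuous on the convex hull of $\Omega$. This proves (1) for gradient flows. The general proof in App. A.3 makes the same computation with a test function in place of $-\mathcal L$.

## 5 Conclusion

The consistency of MMFM and JKOnet\* follows from two properties of the interpolant: its marginals approach the true ones, and its kinetic energy is no larger. Densities, transport maps and derivatives of the velocity play no role. A natural next step is to determine which minibatch or entropic couplings satisfy the energy bound asymptotically.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

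For smooth $\phi$ compactly supported in time and space, the chain rule gives

$$\int(\partial_t\phi-\nabla\phi\cdot\nabla\mathcal L)(t,\theta_t)\,dt=\int\frac{d}{dt}\phi(t,\theta_t)\,dt=0 .$$

The integrand is bounded, so taking expectations gives (2). ∎

### A.2 Proof of Lemma 1

(i) Fix $t$ such that $s=s_t^*$ is $C^1$ and $\nabla s\in L^2(p_t^*)$. Choose $\chi\in C_c^\infty(\mathbb R^d)$ with $\chi(0)=1$, and put $\psi_n(x)=\chi(x/n^2)\,n\tanh(s(x)/n)$. Then, uniformly in $x$,

$$\nabla\psi_n=\chi(x/n^2)\operatorname{sech}^2(s/n)\,\nabla s+O(1/n).$$

Dominated convergence gives $\nabla\psi_n\to\nabla s$ in $L^2(p_t^*)$. Each $\psi_n$ lies in $C_c^1$, so mollifying it approximates its gradient uniformly.

(ii) Let $w\in L^2(p_t^*\,dt)$ be orthogonal to all gradients of test functions. It suffices to show that $w\perp v$. Test against $\eta(t)\psi(x)$, with $\eta\in C_c^\infty(0,1)$ and $\psi$ in a countable subset of $C_c^\infty(\mathbb R^d)$ whose gradients are uniformly dense among all such gradients. For almost every $t$, this shows that $w_t$ is orthogonal in $L^2(p_t^*)$ to every $\nabla\psi$, and hence to $v_t$. Now integrate in $t$. ∎

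### A.3 Proof of Theorem 1

**Claim 1.** *We have $\|\dot X\|\le\|v\|_*$ and $\sup_tW_2(p_t,p_t^*)\to0$.*

*Proof.* By optimality of the couplings and (F1),

$$\|\dot X\|^2=\sum_k\frac{W_2^2(p^*_{t_k},p^*_{t_{k+1}})}{h_k}\le\|v\|_*^2 .$$

For $t\in[t_k,t_{k+1}]$, (F1) also gives

$$
\big(\mathbb E|X_t-x_{k+1}|^2\big)^{1/2}\le\sqrt h\,\|v\|_*+\sigma\sqrt d,\qquad W_2(p^*_{t_{k+1}},p_t^*)\le\sqrt h\,\|v\|_* . \tag{4}
$$

The sum of these two bounds dominates $W_2(p_t,p_t^*)$. □

**Claim 2.** *For every test function $\phi$,*

$$\limsup\|\dot X-\nabla\phi(X)\|\le\|v-\nabla\phi\|_* .$$

*Proof.* By the chain rule, $\int_0^1[\partial_t\phi(t,X_t)+\nabla\phi(t,X_t)\cdot\dot X_t]\,dt=0$. We use this identity for the cross term of the first square below, and (2) for that of the second. With $H=2\partial_t\phi+|\nabla\phi|^2$,

$$
\begin{aligned}
\|\dot X-\nabla\phi(X)\|^2&=\|\dot X\|^2+\int_0^1\mathbb E_{p_t}H_t\,dt,\\
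\|v-\nabla\phi\|_*^2&=\|v\|_*^2+\int_0^1\mathbb E_{p_t^*}H_t\,dt .
\end{aligned}
$$

The two integrals differ by at most $\mathrm{Lip}(H)\sup_tW_2(p_t,p_t^*)$. Subtract and apply Claim 1. □

**Proof of (b).** Suppose that (3) holds. The triangle inequality and Claim 2 give

$$
\limsup\|\dot X-v(X)\|\le\limsup\big(\|\dot X-\nabla\phi(X)\|+\|\nabla\phi-v\|_h\big)\le2\|v-\nabla\phi\|_* .
$$

By Lemma 1(ii), the right side can be made arbitrarily small. Hence $\|\dot X-v(X)\|\to0$.

Conditional Jensen gives $\|u-w\|_h\le\|\dot X-w(X)\|$ for every Borel field $w$. With $w=v$, the previous limit implies $\|u-v\|_h\to0$.

Finally, if $\|u-v\|_h\to0$, then the same inequality with $w=\nabla\phi$ and Claim 2 recover (3):

$$\limsup\|v-\nabla\phi\|_h=\limsup\|u-\nabla\phi\|_h\le\|v-\nabla\phi\|_* .$$

**Proof of (a).** If $v$ is regular, Claim 1 and (F2) give

$$\mathbb E_{p_t}|v_t-\nabla\phi_t|^2\to\mathbb E_{p_t^*}|v_t-\nabla\phi_t|^2$$

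for almost every $t$. The second moments of $p_t$ are uniformly bounded by Claim 1, so the left side is at most a constant times $1+c(t)^2$. Dominated convergence gives (3), and (b) applies.

**Proof of (c).** For a field $g$, let $g^+$ be the process equal to $g_{t_{k+1}}(x_{k+1})$ on $[t_k,t_{k+1})$. Then $J(V)^{1/2}=\|\dot X+(\nabla V)^+\|$.

Fix a test function $\phi$ and set $g=\nabla V+\nabla\phi$. Since $\nabla\phi$ is Lipschitz in $(t,x)$, (4) gives $\|(\nabla\phi)^+-\nabla\phi(X)\|\to0$. By Claim 2,

$$\limsup\big|J(V)^{1/2}-\|g^+\|\big|\le\limsup\|\dot X-(\nabla\phi)^+\|\le\|v-\nabla\phi\|_* .$$

The number $\|g^+\|^2$ is a Riemann sum for $t\mapsto\mathbb E_{p_t^*}|g_t|^2$, which is continuous by (F2) applied to $\delta_t\otimes p_t^*$. Thus $\|g^+\|\to\|g\|_*$, and this limit is within $\|v-\nabla\phi\|_*$ of $\|\nabla V+v\|_*$. Therefore

$$\limsup\big|J(V)^{1/2}-\|\nabla V+v\|_*\big|\le2\|v-\nabla\phi\|_*,$$

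and Lemma 1(ii) completes the proof. ∎

## B Failure cases

Section 3 makes four conventions explicit. The following examples show that (1) can fail if any one is dropped. In each, $d=1$ and $p_t^*$ is an absolutely continuous curve of densities. We take $\sigma=0$ unless stated otherwise.

**No control away from the curve.** Let $p_t^*$ be uniform on $[t^2,t^2+1]$, and for $t>0$ let

$$s_t^*(x)=2tx+\frac{(x-1-t^2)_+^2}{2t^2}.$$

Each $s_t^*$ is $C^1$ and $v_t=2t$ on the support of $p_t^*$, so (2) holds with finite energy. For $0<t<t_1$, the law $p_t$ is uniform on $[t_1t,t_1t+1]$ and $u_t=t_1$. Moreover,

$$\mathbb E_{p_t}|v_t-2t|^2=\frac{(t_1-t)^3}{3t},$$

which is not integrable at $0$. Since $u_t-2t$ is bounded, the integral in (1) is infinite on every grid.

**Infinite energy.** Let $p_t^*=\mathcal N(\sqrt t,1)$ and $s_t^*(x)=x/(2\sqrt t)$. On each grid $u$ is bounded, while $v_t=1/(2\sqrt t)$ is not square integrable. The integral in (1) is again infinite.

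**Fixed noise.** Let $p_t^*=\mathcal N(0,e^{-2t})$ and $v(x)=-x$, and fix $\sigma>0$. If $a$ is the piecewise linear interpolant of $e^{-t}$, then $u_t(x)=a\dot a\,x/(a^2+\sigma^2)$. The integral in (1) tends to

$$\int_0^1\frac{\sigma^4}{e^{-2t}+\sigma^2}\,dt>0.$$

**Independent snapshots.** The original statement writes its coupling with the symbol $\otimes$, while its proof uses the pairs $(x_k,T_k^{k+1}(x_k))$. We have followed the proof, since a product coupling makes (1) false. Indeed, take $p_t^*=\mathcal N(0,1)$, $v=0$ and independent $x_k$. With $r=(t-t_k)/h_k$,

$$\mathbb E_{p_t}|u_t|^2=\frac{(2r-1)^2}{h_k^2\,\big(r^2+(1-r)^2\big)}\ge\frac{(2r-1)^2}{h_k^2}.$$

The integral in (1) is then at least $\sum_k1/(3h_k)$, which diverges as $h\to0$.
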